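# Exact Asymptotic Minimax Risk for Sparse Wavelet-based Functional Linear Regression with Locally Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Chen and Ogden bounded the estimation error of a screened, weighted LASSO for slopes with Sobolev smoothness $q$ and $r$-summable wavelet coefficients. We determine the minimax risk for this class up to a factor $1+o(1)$ when $0<r<2/(2q+1)$. The errors are Gaussian and the predictors are sub-Gaussian. Their wavelet covariance must be comparable to a power-law diagonal matrix and have uniformly localized rows, but it need not be diagonal or stationary. The least favorable slopes consist of rare clusters of coefficients. One polynomial-time screening procedure attains the exact risk without knowing the smoothness, sparsity, radii, noise level or covariance. We also give designs on which every weighted LASSO whose weights and screening ignore the response misses this risk by an arbitrarily large factor.

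**Keywords:** functional data analysis, wavelet regression, exact minimax constant, sharp adaptation, screening

## 1 Introduction

We study estimation of the slope $\eta$ in the functional linear model

$$y_i=\int_0^1X_i(t)\eta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the curves $X_i$ are i.i.d. and the errors are i.i.d. $N(0,\sigma^2)$, independent of the curves. Optimal rates over ellipsoids of slopes were found by Hall and Horowitz (2007), Cardot and Johannes (2010) and Comte and Johannes (2012). Yan and Yao (2026) treat discretely observed curves, and Meister (2011) obtained an exact constant for ellipsoids. These classes do not express sparsity, which motivates the penalized methods of Lee and Park (2012) and Zhao, Ogden and Reiss (2012).

Zhao, Chen and Ogden (2015), hereafter ZCO, added weights and screening to the wavelet-based LASSO. They assume that $\eta$ has Sobolev smoothness $q$ and $r$-summable coefficients, that the penalty is small, and that the $k_n$ coefficients kept out of $N_n$ include all the large ones. Their Theorem 1 states that

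$$\|\hat\eta-\eta\|_{L^2}^2=O_p\Big(\frac{k_n}{n\rho_{k_n}^2}\Big)+o(k_n^{1-2/r})+o(N_n^{-2q}),\tag{2}$$

where $\rho_{k_n}$ is the smallest eigenvalue of the screened Gram matrix.

More is known in related models. Donoho (1995) and Johnstone and Paul (2014) give optimal rates for sparse inverse problems, up to constants. Lecué and Shang (2026) determine the excess risk of the LASSO up to constants for diagonal Gaussian designs. Exact constants under sparsity are known for orthogonal designs (Donoho and Johnstone, 1994; Abramovich et al., 2006) and for independent Gaussian covariates (Su and Candès, 2016). Under correlated noise, the upper and lower bounds of Johnstone and Silverman (1997) differ by a ratio of marginal to conditional variances. To our knowledge, the exact constant has been unknown for ill-posed regression with correlated wavelet coefficients.

We first find this constant, for $r<2/(2q+1)$ and under the design conditions (b1)–(b3) of Section 3. These require power-law variances, well-conditioned and localized correlations, and sub-Gaussian tails. A single estimator attains it for all these classes, with no assumption that screening keeps the large coefficients (Theorem 1).

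Second, we compare this estimator with the weighted LASSO. Under the same design conditions it satisfies a version of (2) with $\rho^{-1}\log n$ in place of $\rho^{-2}$, for all screened sets at once (Theorem 2). On an explicit family of designs, no choice of unsupervised weights and screening keeps the LASSO within a bounded factor of it (Theorem 3).

Several ingredients are borrowed. Rare two-point priors at the detection boundary come from Donoho and Johnstone (1994). Our threshold is a variant of the rule of Benjamini and Hochberg (1995), which Abramovich et al. (2006) used for sharp adaptation. Screening along a sparse graph built from the Gram matrix is due to Jin, Zhang and Zhang (2014) and Ke, Jin and Fan (2014), who study variable selection errors. Testing a wavelet coefficient together with its neighbors goes back to Cai and Silverman (2001).

Section 2 describes the estimator and Section 3 states its properties. Section 4 works out two examples, and Section 5 discusses limitations. The proofs are in the appendix.

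## 2 Methods

### 2.1 Wavelets

Let $(\varphi_h)_{h\ge0}$ be a periodized orthonormal wavelet basis of $L^2[0,1]$ with $\varphi_0=1$. Level $j$ consists of the indices $2^j\le h<2^{j+1}$, for which we put $d_h=2^j$. We assign $h=0$ to level $0$, with $d_0=1$.

Write $z_{ih}=\langle X_i,\varphi_h\rangle$ and $\beta_h=\langle\eta,\varphi_h\rangle$. As in ZCO's theorem, we observe $y_i$ and $(z_{ih})_{h<N}$, where

$$y_i=\sum_{h<N}z_{ih}\beta_h+\epsilon_i.\tag{3}$$

Here $N=N_n\to\infty$ is a power of two. We also allow $N=\infty$, which is model (1). The loss $\|\hat\eta-\eta\|^2_{L^2}=\|\hat\beta-\beta\|^2$ counts all coefficients.

Put $\|u\|_r^r=\sum_h|u_h|^r$ and $|u|_q^2=\sum_hd_h^{2q}u_h^2$. ZCO's smoothness and sparsity conditions, with explicit radii, define the class

$$\Theta=\{\beta:\ \|\beta\|_r\le R,\ |\beta|_q\le Q\}.$$

### 2.2 Block statistics

Set

$$L=\log n,\qquad p=\lceil\sqrt{\log L}\,\rceil,\qquad \Lambda=\exp(L^{4/5}).$$

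Let $m$ be the largest power of two not exceeding $\min(N,n/L)$. Let $Z=(z_{ih})_{i\le n,\,h<m}$ and $\Sigma=Z^TZ/n$. Denote the least squares estimate by $\tilde\beta$, and put $\hat\sigma^2=\|y-Z\tilde\beta\|^2/(n-m)$.

For an integer $P\ge1$, the graph $\mathcal G_P$ joins $h$ and $l$ when

$$|\Sigma_{hl}|\ge P^{-1}\max(\Sigma_{hh},\Sigma_{ll}).$$

The *block* $B_h$ is the ball of radius $p$ about $h$ in $\mathcal G_p$. Its Wald statistic $T_h\ge0$ is given by

$$T_h^2=n\hat\sigma^{-2}\,\tilde\beta_{B_h}^T\big[(\Sigma^{-1})_{B_hB_h}\big]^{-1}\tilde\beta_{B_h}.$$

### 2.3 Screening strategy

We compare each block with those that have nearly the same Gram matrix. Let $v_l$ be the average diagonal entry of $\Sigma$ on the level of $l$. List $B_h$ with $h$ first and its other members in increasing order. The *type* of $h$ consists of the levels of this list and the integer matrix

$$\big(\lfloor L\,\Sigma_{ll'}/\sqrt{v_lv_{l'}}\rfloor\big)_{l,l'\in B_h}.$$

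Indices of the same type form a *group*. The threshold $\hat t_g$ of a group $g$ is the smallest integer $t\in[0,4\sqrt L]$ such that

$$\#\{h\in g:T_h\ge t\}\ \ge\ \Lambda\max\big(1,|g|e^{-t^2/2}\big).\tag{4}$$

If there is none, put $\hat t_g=4\sqrt L$.

### 2.4 Algorithm

1. Fit least squares to the first $m$ wavelet coefficients. Return zero if $\Sigma$ is singular.
2. Compute the blocks, statistics, groups and thresholds.
3. Let $\hat S$ consist of the indices $h$ for which $T_h$ is at least the threshold of their group. Keep $\tilde\beta_h$ on $\hat S$ and set all other coefficients to zero.
4. Project onto the Euclidean ball of radius $L$ to obtain $\hat\beta$, and return $\hat\eta=\sum_h\hat\beta_h\varphi_h$.

The procedure takes polynomial time and involves no unknown parameter.

## 3 Asymptotic properties

### 3.1 Exact minimax risk

Let $\Gamma_{hl}=E(z_{ih}z_{il})$ and $G_{hl}=(d_hd_l)^a\Gamma_{hl}$. We assume the following for some $a>1/2$ and $\kappa\ge1$.

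**(b1)** The spectrum of $G$ lies in $[\kappa^{-1},\kappa]$.

**(b2)** For each $\delta>0$ there is $D$ such that every $h$ has a set $E_h$ of at most $D$ indices, all within $D$ levels of $h$, with $\sum_{l\notin E_h}G_{hl}^2\le\delta^2$.

**(b3)** For every $u\in\ell^2$, the sub-Gaussian norm of $\sum_hu_hz_{ih}$ is at most $\kappa(u^T\Gamma u)^{1/2}$.

Condition (b1) is a link condition of the kind used by Cardot and Johannes (2010). Condition (b2) allows correlations of constant size and imposes no particular rate of decay. Define

$$\alpha=\frac{q(2-r)}{2q+a(2-r)},\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\alpha},\qquad \mathcal E(u)=\frac n{\sigma^2}\sum_{h,l<N}\Gamma_{hl}u_hu_l .$$

Consider finitely many vectors $u_i$ with finite, pairwise disjoint supports, and numbers $\pi_i\in(0,1]$. Call this family *admissible* if

$$\sum_i\pi_i\|u_i\|_r^r\le R^r,\qquad \sum_i\pi_i|u_i|_q^2\le Q^2,\tag{5}$$

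and $\mathcal E(u_i)\le2\log(1/\pi_i)$ for every $i$. One may think of $u_i$ as a cluster that is present with probability $\pi_i$ and lies at or below the detection boundary. Put

$$\mathcal V_n=\sup\Big\{\sum_i\pi_i\|u_i\|^2:\ (\pi_i,u_i)_i\text{ is admissible}\Big\}.$$

**Theorem 1.** *Assume model (3) and (b1)–(b3). For all fixed $q,Q,R>0$ and $0<r<2/(2q+1)$, the estimator of Section 2.4 satisfies*

$$\sup_{\beta\in\Theta}E\|\hat\eta-\eta\|_{L^2}^2\ \sim\ \inf_{\check\eta}\sup_{\beta\in\Theta}E\|\check\eta-\eta\|_{L^2}^2\ \sim\ \mathcal V_n.$$

*The infimum is over all estimators, and $\sim$ means that the ratio tends to one. Moreover, $\mathcal V_n\asymp\psi_n+N^{-2q}$.*

For $r>2/(2q+1)$, summability already follows from smoothness by Hölder's inequality. Apart from the endpoint, the theorem therefore covers the whole range in which ZCO's sparsity assumption adds information.

The formula simplifies under translation invariance.

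**(b4)** For each $j$, translation by $2^{-j}$ modulo one preserves the entries of $\Gamma$ between wavelets of levels greater than $j$.

Put

$$\gamma=\frac{2-r-2qr}{4q+2a(2-r)}\in(0,1),\qquad t_n^2=\frac{2\gamma\sigma^2\log n}{n}.$$

**Corollary 1.** *In the setting of Theorem 1, assume (b4) and $N^{-2q}=o(\psi_n)$. Then $\mathcal V_n\sim\mathcal R_n$, where $\mathcal R_n$ is the infimum of $A_1R^r+A_2Q^2$ over all $A_1,A_2\ge0$ such that*

$$\|u\|^2\le A_1\|u\|_r^r+A_2|u|_q^2\quad\text{for all finitely supported }u\text{ with }u^T\Gamma u\le t_n^2.\tag{6}$$

### 3.2 Comparison with the earlier bound

**Theorem 2.** *Assume model (3), (b1) and (b3), and fix $q,Q>0$. There is a constant $C$ such that, for all large $n$, all $\beta$ with $|\beta|_q\le Q$, and all nonempty finite $S\subset\{h:h<N\}$,*

$$E\|\hat\eta-\eta\|_{L^2}^2\le C\Big(\frac{|S|\log n}{n\rho_S}+\sum_{h\notin S}\beta_h^2\Big),$$

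*where $\rho_S$ is the smallest eigenvalue of $\Gamma_{SS}$.*

The sum is the approximation error that ZCO bound by the last two terms of (2). For subsets of the first $m$ indices, sample and population eigenvalues are comparable with probability tending to one. Since $\rho_S=O(|S|^{-2a})$, the leading term of (2) is multiplied by $O(k_n^{-2a}\log n)$.

Uniformly over $\Theta$, keeping the first $k_n$ coefficients leaves an error of order $k_n^{-2q}$. Balancing this against the leading term of (2) gives $n^{-2q/(2q+4a+1)}$. For $a=q=1$ and $r=1/2$ this is $n^{-2/7}$, and the optimal rate under smoothness alone is $n^{-2/5}$. For large $N$, Theorem 1 gives $(\log n/n)^{3/7}$ with its exact constant.

## 4 Examples

### 4.1 Brownian predictors

Let $X$ be a Brownian bridge, as in ZCO's simulations, plus an independent standard normal baseline. Use periodized Daubechies wavelets of class $C^2$. If $F'=f$, then

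$$E\langle X,f\rangle^2=\Big(\int f\Big)^2+\Big\|F-\int F\Big\|_{L^2}^2 .$$

This is equivalent to the squared periodic $H^{-1}$ norm of $f$. The wavelet characterization of Sobolev spaces (Meyer, 1992) gives (b1) with $a=1$.

For $h,l\ge1$, the entry $G_{hl}$ is the inner product of two normalized, periodized dilates and translates of the primitive of the mother wavelet. That primitive is compactly supported and Lipschitz, and it has mean zero. Hence a row at level $j$ has $O(2^{|j-j'|})$ nonzero entries at level $j'$, each of size $O(2^{-3|j-j'|/2})$. Row $0$ is square summable by (b1), and $G_{h0}=O(d_h^{-1/2})$. This proves (b2).

Condition (b3) holds because $X$ is Gaussian, and (b4) follows from the displayed formula. All results of Section 3 therefore apply.

### 4.2 Paired coefficients

Let the $z_{ih}$ be centered and jointly Gaussian with variances $d_h^{-2a}$. Give each pair of indices $\{2l,2l+1\}$ correlation $\varrho\in[0,1)$, and let different pairs be independent. Conditions (b1)–(b4) hold, and it suffices to check (6) on each pair. Hence

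$$\mathcal R_n=\inf_{A>0}\Big\{AQ^2+\Phi(\varrho)R^rt_n^{2-r}\max_{j\ge0}2^{ja(2-r)}(1-A4^{jq})_+\Big\},\tag{7}$$

where

$$\Phi(\varrho)=\max\Big\{\frac{u_1^2+u_2^2}{|u_1|^r+|u_2|^r}:\ u_1^2+u_2^2+2\varrho u_1u_2=1\Big\}.$$

We have $\Phi(0)=1$ and $(2-2\varrho)^{r/2-1}\le\Phi(\varrho)\le(1-\varrho)^{r/2-1}$. The variances alone therefore do not determine the constant.

**Theorem 3.** *Take this design with $a\ge1$ and $0<r<2/(2q+1)$, and let $1\le N\psi_n^{1/(2q)}/\log n\le2$. Let $\hat\beta^{\,\mathrm W}$ minimize*

$$n^{-1}\sum_i\Big(y_i-\sum_{h<N}z_{ih}\beta_h\Big)^2+\sum_{h<N}\lambda_h|\beta_h|$$

*over vectors supported below $N$, where the $\lambda_h\in[0,\infty]$ are any measurable functions of the predictors. Then, for some $c>0$ not depending on $\varrho$,*

$$\liminf_{n\to\infty}\ \mathcal V_n^{-1}\sup_{\beta\in\Theta}E\|\hat\beta^{\,\mathrm W}-\beta\|^2\ \ge\ c(1-\varrho)^{-\alpha}.$$

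An infinite penalty screens out a coefficient. The theorem thus covers ZCO's weighting and screening by magnitude or by variance, with any deterministic tuning parameter. Pathak and Ma (2024) proved a related suboptimality result for the unweighted LASSO.

## 5 Discussion

Under the conditions of Theorem 1, the leading part of the worst-case risk comes entirely from clusters that cannot be detected. The cost of estimating the selected coefficients is of smaller order, so the screening rule determines the constant.

Our design conditions are more specific than ZCO's, and we make no exact claim for $r\ge2/(2q+1)$. As in model (3), the observed wavelet coefficients are treated as exact. Theorem 3 does not cover weights chosen from the response. Finally, $p$ and $\Lambda$ were chosen for the proof, and we make no claim about performance in small samples.

## Appendix A Proof of Theorems

Throughout, $n$ is large. Constants may depend on the fixed parameters of the model and the class. All $o(\cdot)$ terms are uniform over the slopes and families considered. Write $\psi=\psi_n$ and $w_h=\sigma^2d_h^{2a}/n$.

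### Three lemmas

Put $H_{hl}=(d_hd_l)^a\Sigma_{hl}$ and $\|x\|_H^2=x^THx$. Let $G_{[m]}$ be the leading $m\times m$ block of $G$. The first two lemmas are deterministic. They hold for any $m$ and any symmetric $\Sigma$ satisfying

$$\|H-G_{[m]}\|_{\rm op}\le CL^{-1/2}.\tag{A.1}$$

The spectrum of $H$ then lies in $[1/(2\kappa),2\kappa]$.

**Lemma 1.** *(i) In $\mathcal G_P$, each $h$ has at most $16\kappa^4P^2$ neighbors, counting itself, and each neighbor $l$ satisfies $\Sigma_{hh}\le P^2\Sigma_{ll}$. With $b=(16\kappa^4p^2)^p=L^{o(1)}$, we have $|B_h|\le b$ and $w_h\le bw_l$ for $l\in B_h$. Each index belongs to at most $b$ blocks.*

*(ii) Under (b2), for each $\delta>0$ there is a fixed $P$ such that, for large $n$, every row $h$ of $H$ has norm at most $\delta$ outside the neighbors of $h$ in $\mathcal G_P$.*

*Proof.* Neighbors satisfy $|H_{hl}|\ge1/(2\kappa P)$, while each row has norm at most $2\kappa$. This bounds the degree. The variance bound follows from $|\Sigma_{hl}|\le(\Sigma_{hh}\Sigma_{ll})^{1/2}$. Iterating $p$ times, and noting that $l\in B_h$ if and only if $h\in B_l$, gives (i).

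For (ii), take $D$ and $E_h$ from (b2) with tolerance $\delta/3$. Outside $E_h$, the row has norm at most $\delta/3+o(1)$. A non-neighbor $l\in E_h$ has $|H_{hl}|\le2\kappa2^{aD}/P$. There are at most $D$ of these, so a large $P$ suffices. ∎

Define the seminorm

$$\mu_h(x)=\min\{\|v\|_H:v_{B_h}=x_{B_h}\}=\big(x_{B_h}^T[(H^{-1})_{B_hB_h}]^{-1}x_{B_h}\big)^{1/2}.$$

It is within a factor $\sqrt{2\kappa}$ of $\|x_{B_h}\|$. The next proof uses a pigeonhole step familiar from concentration-compactness (Lions, 1984).

**Lemma 2.** *Assume (b2), and fix $c_0,C_0,\delta>0$. There is a fixed $P_0$ for which the following holds for large $n$. Let $x\in\mathbb R^m$, and let $F$ be a set of indices $h$ with $|x_h|\ge c_0$ and $\mu_h(x)\le C_0$. Then $F$ is covered by disjoint sets $K$, each connected in $\mathcal G_{P_0}$ and of size at most $P_0$. Each has a center $h\in K\cap F$ such that*

$$K\subset B_h,\qquad \|x_K\|_H\le(1+\delta)\mu_h(x).$$

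*Proof.* Put $C_1=\sqrt{2\kappa}\,C_0$, so that $\|x_{B_h}\|\le C_1$ for $h\in F$. Fix a small $e>0$ and let $i_*=\lceil C_1^2/e^2\rceil$. Start with $c_1=c_0$ and $P_1=1$. For $i\le i_*$, make two choices in turn:

- Choose $P_{i+1}\ge P_i$ from Lemma 1(ii), with tolerance $ec_i/C_1^2$.
- Choose $0<c_{i+1}\le c_i$ so that $16\kappa^4P_{i+1}^2(C_1/c_i)^2c_{i+1}^2\le e^2$.

Let $P_0=\max(P_{i_*+1},\lceil C_1^2/c_{i_*+1}^2\rceil)$. For large $n$ we have $p>P_0$.

For $h\in F$, let $K_i(h)$ be the component of $h$ in the subgraph of $\mathcal G_{P_i}$ induced by $\{l:|x_l|\ge c_i\}$. It has at most $C_1^2/c_i^2$ elements. Otherwise a connected subset of size $\lfloor C_1^2/c_i^2\rfloor+1$ containing $h$ would lie in $B_h$, contradicting $\|x_{B_h}\|\le C_1$. Thus $K_i(h)$ and its neighbors in $\mathcal G_{P_0}$ lie in $B_h$.

The sets $K_i(h)$ increase with $i$, so some $i\le i_*$ satisfies $\|x_{K_{i+1}(h)\setminus K_i(h)}\|\le e$. Put $K=K_i(h)$, and let $E$ consist of $K$ and its neighbors in $\mathcal G_{P_{i+1}}$. An index of $E\setminus K$ either belongs to $K_{i+1}(h)$ or has $|x_l|<c_{i+1}$. Also $\|x_K\|_1\le C_1^2/c_i$. Our choices therefore give

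$$\|x_{E\setminus K}\|\le2e,\qquad \|(Hx_K)_{E^c}\|\le e.$$

Let $v$ attain $\mu_h(x)$. Then $\|v\|\le C_1$ and $v=x_K+x_{E\setminus K}+v_{E^c}$, so

$$\|x_K\|_H\,\mu_h(x)\ge\langle Hx_K,v\rangle\ge\|x_K\|_H^2-(4\kappa+1)C_1e.$$

Since $\|x_K\|_H^2\ge c_0^2/(2\kappa)$, the required inequality follows when $e$ is small enough.

Any two sets $K_i(h)$ and $K_{i'}(h')$ are nested or disjoint. The maximal ones among the chosen sets form the required cover. ∎

We now return to the data. Put $\theta_h=\beta_h/\sqrt{w_h}$ and $\tilde\theta_h=\tilde\beta_h/\sqrt{w_h}$ for $h<m$, and let $\xi_i=\sum_{m\le h<N}z_{ih}\beta_h$. Given the predictors,

$$\tilde\theta=\theta+\zeta+\theta^\circ,\qquad\zeta\sim N(0,H^{-1}),\qquad\|\theta^\circ\|_H\le\|\xi\|/\sigma.$$

Moreover $T_h=(\sigma/\hat\sigma)\mu_h(\tilde\theta)$. Write $\mu_h=\mu_h(\theta)$ and $\nu_h=\mu_h(\zeta)$. Conditionally, $\nu_h^2$ is chi-square with $|B_h|$ degrees of freedom. Under (A.1), it follows that

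$$P(\nu_h>\sqrt b+x\mid X_1,\dots,X_n)\le e^{-x^2/2},\qquad x\ge0.\tag{A.2}$$

Under (A.1), the number of groups is at most $b(CL)^{b+b^2}=\exp(L^{o(1)})$.

**Lemma 3.** *Assume (b1), (b3) and $|\beta|_q\le Q$, and put $\Delta=\sum_{h<m}\min(\beta_h^2,w_hL)$. There is an event $\Omega$ on which (A.1) holds and*

$$\mu_h\le T_h+\nu_h+1\le8\sqrt L\qquad(h<m,\ h\notin\hat S),\tag{A.3}$$

*and for which*

$$E\|\hat\beta-\beta\|^2\le E\Big[1_\Omega\sum_{h\notin\hat S}\beta_h^2\Big]+o(\Delta)+O(n^{-2}).$$

*Proof.* For i.i.d. isotropic sub-Gaussian vectors in $\mathbb R^m$, the sample second-moment matrix is within $\max(\delta,\delta^2)$ of the identity with probability at least $1-2e^{-ct^2}$, where $\delta=(C\sqrt m+t)/\sqrt n$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Apply this with $t=\sqrt{n/L}$ to the whitened predictors, and in dimension one to the $\xi_i$. With probability $1-O(n^{-3})$, we obtain (A.1) and

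$$\|\xi\|^2\le Cnm^{-2a-2q}1\{m<N\}=o(1).$$

Let $\Omega$ be the intersection of this event with the following three:

(i) $|\hat\sigma/\sigma-1|\le n^{-1/4}$;

(ii) $\max_h\nu_h\le3\sqrt L$;

(iii) for every group $g$ and every integer $t\in[0,4\sqrt L]$,
$$\#\{h\in g:\nu_h\ge t-2L^{1/4}\}\le\sqrt\Lambda\,\max(1,|g|e^{-t^2/2}).$$

Chi-square concentration and (A.2) show that (i) and (ii) fail with conditional probability $O(n^{-3})$. The count in (iii) is at most $Y^2$, where

$$Y^2=\sum_{h\in g}(\nu_h-t+2L^{1/4}+1)_+^2.$$

Integrating (A.2) gives $EY^2\le e^{CL^{3/4}}|g|e^{-t^2/2}$. By Lemma 1(i), $Y$ is a $2\kappa\sqrt b$-Lipschitz function of $H^{1/2}\zeta$. Gaussian concentration gives

$$P(Y>EY+\Lambda^{1/4}/2)\le\exp(-c\sqrt\Lambda/b).$$

A union bound over $g$ and $t$ now shows that $P(\Omega^c)=O(n^{-3})$.

Because of the final projection, $\Omega^c$ contributes $O(n^{-2})$ to the risk. Once $L\ge Q$ the projection cannot increase the error, so we ignore it on $\Omega$.

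On $\Omega$, we have $|T_h-\mu_h|\le\nu_h+1$ whenever $\min(T_h,\mu_h)\le4\sqrt L$. This proves (A.3). We also have $(\tilde\beta_h-\beta_h)^2\le Cw_h(\nu_h+1)^2$.

Call $h$ *active* if $\mu_h\ge L^{1/4}$. This property depends only on $\beta$ and the predictors, and it implies $\sum_{l\in B_h}\min(\theta_l^2,L)\ge\sqrt L/(2\kappa)$. By Lemma 1(i),

$$W:=\sum_{h\text{ active}}w_h\le2\kappa b^2L^{-1/2}\Delta.$$

The conditional expected error on active selected indices is thus at most $CbW=o(\Delta)$.

An inactive selected index has $T_h<4\sqrt L$, so its group satisfies (4) at $\hat t_g$. It also has $\nu_h\ge\hat t_g-2L^{1/4}$. By (iii), such indices make up at most a fraction $\Lambda^{-1/2}$ of those selected in their group. Their number is therefore at most $2\Lambda^{-1/2}$ times the number of active indices in that group. Since $w_h$ is constant on groups, their total error is at most $CL\Lambda^{-1/2}W=o(\Delta)$. ∎

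### Proof of Theorem 1

*Step 1: scales and the order of $\mathcal V_n$.* Put $k=\psi^{-1/(2q)}$, $\tau=k^a\sqrt{L/n}$ and $s=\tau^{-r}$. Direct calculation gives

$$s\tau^2=\tau^{2-r}=\psi,\qquad k/s=(n/L)^\gamma,\qquad w_hL=\sigma^2\tau^2(d_h/k)^{2a},$$

and $n^c\le s\le k\le n^{1/(2a)-c}$ for some $c>0$. Splitting the sum at $d_h=k$ shows that $\Delta\le C\psi$ on $\Theta$.

Fix $M\ge1$. Call coordinate $h$ of a vector $u$ *marked* if $d_h\le Mk$ and $|u_h|\ge\tau/M$. Any nonnegative weights and vectors obeying (5) satisfy

$$\sum_i\pi_i\sum_{h\text{ unmarked}}u_{ih}^2\le\varepsilon_M\psi,\qquad\sum_i\pi_i\,\#\{\text{marked coordinates of }u_i\}\le(RM)^rs,\tag{A.4}$$

where $\varepsilon_M=R^rM^{r-2}+Q^2M^{-2q}\to0$ as $M\to\infty$. In particular, this applies to a single $\beta\in\Theta$ with weight one. By (b1),

$$\sum_{h<N,\ d_h\le Mk}u_h^2\le C_M\tau^2\mathcal E(u)/L.\tag{A.5}$$

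An admissible family has at most $2Mk$ members with a marked coordinate, and $\pi_i\le e^{-\mathcal E(u_i)/2}$. For each fixed $\gamma'>\gamma$, (A.5) therefore gives

$$\sum_{i:\ \mathcal E(u_i)>2\gamma'L}\pi_i\sum_{h<N\text{ marked}}u_{ih}^2=O(k\tau^2n^{-\gamma'})=o(\psi).\tag{A.6}$$

Coordinates $h\ge N$ contribute at most $Q^2N^{-2q}$. Taking $M=\gamma'=1$ in (A.4)–(A.6) yields $\mathcal V_n\le C(\psi+N^{-2q})$.

For the reverse inequality, let $\mathbf e_h$ denote the coordinate vectors. On a level with $k/2<2^j\le k$, the vectors $c\tau\mathbf e_h$ with weights $s/k$ are admissible for small $c$. They give $\mathcal V_n\ge c'\psi$. When $N<\infty$, the vector $QN^{-q}\mathbf e_N$ with weight one gives $\mathcal V_n\ge Q^2N^{-2q}$.

*Step 2: the lower bound.* Take an admissible family of value $(1-o(1))\mathcal V_n$. Put $U^2=\sum_i\pi_i\sum_{h\ge N}u_{ih}^2$, and replace each $u_i$ by its restriction to $h<N$. Then $U\to0$ and

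$$N^{2q}U^2+\sum_i\pi_i|u_i|_q^2\le Q^2.$$

Terms involving $U$ are omitted when $N=\infty$. Discard, in order:

- the members with no marked coordinate;
- the members with $\mathcal E(u_i)>2L$;
- the members with $\|u_i\|_r^r+|u_i|_q^2>s^{-1/2}$.

The last kind have total weight $O(\sqrt s)$. By (A.5), their marked coordinates contribute $O(\sqrt s\,\tau^2)=o(\psi)$. Together with (A.4) and (A.6), this shows that the value lost is at most $(\varepsilon_M+o(1))\psi$.

By (A.5), each remaining member has $\mathcal E(u_i)\ge c_ML$, so $\max_i\pi_i\to0$. It also has $\|u_i\|^2\le C\tau^2+k^{-2q}s^{-1/2}=o(\psi)$.

Fix $\delta\in(0,1)$ and use the prior

$$\beta=(1-\delta)\Big(\sum_iI_iu_i\pm U\mathbf e_N\Big),$$

with independent $I_i\sim\mathrm{Bernoulli}(\pi_i)$ and an independent fair sign. The data carry no information about the sign. As the supports are disjoint, the Bayes risk is

$$(1-\delta)^2\Big(U^2+\sum_i\|u_i\|^2\,E\operatorname{Var}(I_i\mid\text{data})\Big).$$

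Revealing the other indicators can only decrease $E\operatorname{Var}(I_i\mid\text{data})$. Given these indicators and the predictors, a sufficient statistic for $I_i$ is $N(I_i\vartheta_i,1)$, where

$$\vartheta_i^2=(1-\delta)^2\sigma^{-2}\sum_{i'=1}^n\Big(\sum_hz_{i'h}u_{ih}\Big)^2.$$

By (b3) and Chebyshev's inequality, $\vartheta_i^2\le2(1-\delta)\log(1/\pi_i)$ with probability tending to one, uniformly in $i$. When $I_i=1$, the posterior odds are

$$\frac{\pi_i}{1-\pi_i}\exp(\vartheta_i^2/2+\vartheta_iV),\qquad V\sim N(0,1).$$

They tend to zero in probability, uniformly in $i$. With $\hat I_i$ the posterior mean, the expected posterior variance is $\pi_iE(1-\hat I_i\mid I_i=1)=(1-o(1))\pi_i$. The Bayes risk is therefore at least $(1-\delta)^2(\mathcal V_n-\varepsilon_M\psi)-o(\mathcal V_n)$.

It remains to restrict the prior to $\Theta$. The means of $\|\beta\|_r^r$ and $|\beta|_q^2$ are at most $(1-\delta)^rR^r+o(1)$ and $(1-\delta)^2Q^2$, and both variances are $O(s^{-1/2})$. Also $\|\beta\|^2$ has mean at most $\mathcal V_n$ and variance $o(\mathcal V_n^2)$. So the event $\mathcal A=\{\beta\in\Theta,\ \|\beta\|^2\le2\mathcal V_n\}$ has probability tending to one.

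The Bayes estimator for the prior conditioned on $\mathcal A$ has squared norm at most $2\mathcal V_n$. Under the unconditioned prior, its risk is at most the minimax risk plus

$$2E\big[(2\mathcal V_n+\|\beta\|^2)1_{\mathcal A^c}\big]=o(\mathcal V_n).$$

Let $n\to\infty$, then $\delta\to0$ and $M\to\infty$. The minimax risk is at least $(1-o(1))\mathcal V_n$.

*Step 3: the upper bound.* By Lemma 3, it suffices to bound $\sum_{h\notin\hat S}\beta_h^2$ on $\Omega$. We do this by building an admissible family from the missed coefficients.

Unmarked coordinates of $\beta$ contribute at most $\varepsilon_M\psi$, and they include all $h$ with $m\le h<N$. By (A.3), a marked, unselected $h<m$ has $\beta_h^2\le C_M\tau^2$. By (A.2) and (A.4), the expected number of these with $\nu_h>L^{1/4}$ is $o(s)$, so they contribute $o(\psi)$. Let $F$ be the set of remaining marked, unselected indices below $m$.

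Fix a small $\delta>0$. Apply Lemma 2 to $x=\theta/\sqrt L$, with $c_0=M^{-1-a}/\sigma$ and $C_0=8$. Give a cluster $K$ with center $h$ the label $(g,t)$, where $g$ is the group of $h$ and $t=\lfloor T_h\rfloor$. We have $\mu_h\ge c_M\sqrt L$, and (A.3) gives $t\ge\mu_h-L^{1/4}-2$. Hence

$$t\ge c'_M\sqrt L,\qquad\|\theta_K\|_H\le(1+2\delta)t.\tag{A.7}$$

The center was not selected, so (4) fails at $t$. Fewer than $\Lambda\max(1,|g|e^{-t^2/2})$ clusters therefore have the label $(g,t)$. Discard the labels with $|g|e^{-t^2/2}\le1$. This removes $n^{o(1)}$ clusters, whose indices in $F$ contribute $n^{o(1)}\tau^2=o(\psi)$.

To each remaining cluster with label $(g,t)$ we assign

$$J_t=\lfloor e^{t^2/2}/\Lambda^2\rfloor$$

blocks with centers in $g$. All assigned blocks can be chosen pairwise disjoint. Indeed, group $g$ needs at most $5\sqrt L\,|g|/\Lambda$ blocks in total. Serve the groups in increasing order of size. Each used block meets at most $b^2$ blocks. While $g$ is being served, the number of unavailable blocks is thus at most

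$$\exp(L^{o(1)})\cdot5\sqrt L\,b^2|g|/\Lambda<|g|.$$

Copy $\beta_K$ into each of its assigned blocks, using the orderings in the definition of type. Levels are preserved, so every copy $u$ has the same values of $\|\cdot\|$, $\|\cdot\|_r$ and $|\cdot|_q$ as $\beta_K$. The corresponding entries of $H$ differ by $O(1/L)$, and $|K|\le P_0$. By (A.1) and (A.7),

$$\mathcal E(u)\le(1+3\delta)^2t^2,\qquad2\log J_t=(1-o(1))t^2.$$

Give each vector $u/(1+4\delta)$ the weight $1/J_t$. Add any finite truncation of $(\beta_h)_{h\ge N}$, with weight one. The original clusters are disjoint and $\beta\in\Theta$, so this family is admissible. Summing over the remaining clusters, we obtain

$$\sum_K\|\beta_K\|^2+\sum_{h\ge N}\beta_h^2\le(1+4\delta)^2\mathcal V_n.$$

Combining the contributions gives

$$\sup_{\beta\in\Theta} E\|\hat\beta-\beta\|^2\le(1+4\delta)^2\mathcal V_n+(\varepsilon_M+o(1))\psi.$$

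Let $n\to\infty$, then $\delta\to0$ and $M\to\infty$. ∎

### Proof of Corollary 1

Here $N/k\to\infty$, so all marked coordinates lie below $N$. Restrict an admissible family to $h<N$. Apply (6) to $u_i/(1+\delta)$ when $\mathcal E(u_i)\le2\gamma(1+\delta)^2L$, and use (A.4) and (A.6) for everything else. This gives

$$\mathcal V_n\le(1+\delta)^2\mathcal R_n+(\varepsilon_M+o(1))\psi.$$

For the converse, consider the supremum of $\sum_i\pi_i\|u_i\|^2$ subject to (5) and $u_i^T\Gamma u_i\le t_n^2$, now allowing arbitrary $\pi_i\ge0$ and overlapping finite supports. It is finite because $(A_1,A_2)=(C\psi,\psi)$ satisfies (6). As a function of $(R^r,Q^2)$ it is nondecreasing, concave and positively homogeneous. A supergradient therefore satisfies (6), and the supremum equals $\mathcal R_n$. Since there are two linear constraints, two vectors suffice to come within $o(\psi)$ of it.

Apply Lemma 2 to each of these vectors, with $x_h=u_{ih}/\sqrt{w_hL}$ and $F$ its marked set. For $\Sigma$, take a leading block of $\Gamma$ containing the supports. Since $\mu_h(x)\le\sqrt{2\gamma}$, we obtain boundedly many clusters of bounded size. Each restricted vector $u$ satisfies $u^T\Gamma u\le(1+\delta)^2t_n^2$.

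A marked coordinate satisfies $\tau/M\le|u_{ih}|\le C\tau(d_h/k)^a$, and hence $d_h\asymp k$. By Lemma 1(i), the same holds throughout each cluster. By (A.4), a vector with a marked coordinate has weight $\pi_i=O(s)$.

Choose $j$ with $2^j\asymp k$ below all levels of the clusters, and translate them by multiples of $2^{-j}$. Each translate meets boundedly many others. A greedy choice therefore gives each cluster $J\asymp k$ translates, all mutually disjoint. Give these the weight $\pi_i/J\le n^{-\gamma+o(1)}$ and divide them by $1+2\delta$. By (b4), the resulting family is admissible. Thus

$$\mathcal R_n\le(1+2\delta)^2\mathcal V_n+(\varepsilon_M+o(1))\psi.$$

Since $\mathcal V_n\asymp\psi$, the two inequalities prove the claim. ∎

### Proof of Theorem 2

On $\Omega$, (A.3) gives $\beta_h^2\le Cw_hL$ for every unselected $h<m$. The same bound holds for $m\le h<N$, because there $w_hL\to\infty$ and $\beta_h^2\le Q^2$. Lemma 3 yields

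$$E\|\hat\beta-\beta\|^2\le C\sum_{h<N}\min(\beta_h^2,w_hL)+\sum_{h\ge N}\beta_h^2+O(n^{-2}).$$

For $h\in S$ we have $\rho_S\le\Gamma_{hh}\le\kappa d_h^{-2a}$, so $w_h\le C/(n\rho_S)$. The last term is absorbed because $\rho_S\le\kappa$. ∎

### Proof of Theorem 3

Here $m=N$ and $N^2/n\to0$. Write $G$ for $G_{[N]}$. We work on the event $\|H-G\|_{\rm op}\le C\sqrt{N/n}$, whose probability tends to one.

For suitably rescaled penalties $\lambda'_h$, the standardized error $e$ of the LASSO minimizes

$$\tfrac12e^THe-\langle\chi,e\rangle+\sum_h\lambda'_h|\theta_h+e_h|,\qquad\chi=H\zeta\sim N(0,H).$$

Let $e^0$ minimize the same expression with $G$ in place of $H$ in the quadratic term. Monotonicity of subgradients gives $\|e-e^0\|\le C\|H-G\|_{\rm op}\|e^0\|$. Comparison with the point $-\theta$ gives $\|e^0\|\le C(\|\chi\|+\|\theta\|)$. Hence, conditionally on the predictors, $E\|e-e^0\|^2=O(N^2/n)=o(1)$ whenever $\|\theta\|^2\le N$. It therefore suffices to bound $e^0$ from below on a single level. The problem defining $e^0$ separates over pairs.

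Define $\psi',k',\tau',s'$ like $\psi,k,\tau,s$, with $L/n$ replaced by $(1-\varrho)^{-2}L/n$. Then $\psi'=(1-\varrho)^{-2\alpha}\psi$. Consider the level with $k'\le2^j<2k'$. Call a pair on this level *light* if one of its penalties $\lambda'_h$ is at most $\sqrt{\gamma L}$.

Suppose first that, with probability at least $1/2$, at least half of the pairs are light. Take $\beta=0$. The optimality conditions give $|(Ge^0)_h|\ge(|\chi_h|-\lambda'_h)_+$. Since $H_{hh}\to1$, each light pair has expected standardized squared error at least $n^{-\gamma/2-o(1)}$. The risk is then at least

$$(\tau^2/L)\,k\,n^{-\gamma/2-o(1)}=\psi\, n^{\gamma/2-o(1)},$$

which exceeds $\psi'$ for large $n$.

Otherwise, place $c\tau'(1,-1)$ on $\lceil s'\rceil$ pairs of this level, chosen uniformly and independently of the predictors. For a small $c$ not depending on $\varrho$, this slope belongs to $\Theta$ and satisfies $\|G\theta\|_\infty\le\sqrt{\gamma L}/2$. It also has $\|\theta\|^2=O(sL)\le N$. On a chosen pair that is not light, the optimality conditions give $e^0=-\theta$ with conditional probability tending to one. The average risk, and hence the maximum risk, is at least $c's'\tau'^2=c'\psi'$, with $c'$ independent of $\varrho$.

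Finally, use $\Phi(\varrho)\le(1-\varrho)^{r/2-1}$ and $A=(1-\varrho)^{-\alpha}\psi$ in (7). Corollary 1 gives $\mathcal V_n\le C(1-\varrho)^{-\alpha}\psi$ for large $n$, with $C$ independent of $\varrho$. Dividing the two bounds proves the theorem. ∎
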